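# Self-Tuning Bandits for Every Finite Class: The Price of Unknown Covariate-Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

A contextual bandit procedure is *self-tuning* if, after the distribution of contexts changes, it does about as well as one that was told when and how it changed. Suk and Kpotufe showed that this is possible for Lipschitz rewards. We show that it is possible for every finite class $\mathcal F$ of reward functions, and we determine the price.

On every stretch of $m$ rounds with i.i.d. contexts, a single procedure competes with the minimax regret of an oracle that knows the stretch, its context distribution, and which models the past has ruled out. It loses a factor $m^{o(1)}\log|\mathcal F|$, up to logarithms in the horizon and the number of arms. This holds whatever the oracle's rate, and contexts outside the stretch may be adversarial. The factor $\log|\mathcal F|$ is necessary, even with two arms, one shift and a known target distribution.

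## 1 Introduction

In a contextual bandit, a learner sees a context, picks one of $K$ arms, and observes the reward of that arm only. Under *covariate-shift*, the population supplying the contexts changes while the expected reward of each arm at each context stays the same. The learner should then serve each new population well and profit from earlier ones, although nobody announces the change.

Suk and Kpotufe (2021) made this precise by measuring regret on the rounds after the shift alone. For Lipschitz rewards, their procedure attains the rates one would get by tuning to the change point, the size of the shift and the dimension of the new distribution, while knowing none of them. The argument is local: each region of the context space is learned from the contexts that fell into it, whichever distribution produced them.

A general reward model has no such regions. An observation at one context can inform decisions at all others, and the contexts worth exploring depend on the whole current distribution. It is then unclear whether self-tuning is possible at all.

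**Goals and Contributions.** We ask for adaptation to every feature of the new distribution $Q$ at once. The benchmark is the minimax regret of an oracle that knows $Q$ and the change point, and that only has to handle the models left by past data. For any finite class $\mathcal F$ we prove the following.

- One procedure matches this benchmark on every stationary phase, up to a factor essentially equal to $\log|\mathcal F|$ (Theorem 1). The benchmark may be of any order, including logarithmic.
- No procedure can avoid that factor (Theorem 2).
- The same procedure has regret $\tilde O(\sqrt{Km\log|\mathcal F|})$ on every phase of length $m$ (Corollary 1). To our knowledge, even this was not known for general classes.

Corollaries 2 and 3 quantify the gain from past experience. These results are statistical, and the procedure is not computationally efficient.

**Other Related Work.** Cai, Cai and Li (2024) find the minimax regret for Hölder rewards when the source data are logged in advance, so that the change point is known. Like Suk and Kpotufe, they measure shift by the transfer exponent of Kpotufe and Martinet (2018).

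For finite classes, total regret $\tilde O(\sqrt{Kn\log|\mathcal F|})$ over $n$ rounds is known for i.i.d. contexts (Agarwal et al., 2012) and adversarial ones (Foster and Rakhlin, 2020). Qin and Zhang (2026) bound total regret under restricted context shift. Such bounds say nothing about a phase shorter than $\sqrt n$. Optimistic procedures do control short phases, but they pay the eluder dimension (Russo and Van Roy, 2013), which can be of order $|\mathcal F|$.

When rewards may change, regret $O(\sqrt m)$ on all intervals is impossible (Daniely et al., 2015). Accordingly, Luo et al. (2018) tune their interval bounds to one length, while Chen et al. (2019) and Wei and Luo (2021) bound total dynamic regret. The last paper also uses random schedules at many scales.

Our planning game is inspired by the decision-estimation coefficient (Foster et al., 2021, 2023), which relates minimax regret to a game against reference models in a fixed environment. Other borrowed tools are credited where they appear.

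Section 2 gives the setup, Section 3 the results, and Section 4 the procedure and a proof outline. Complete proofs are in the appendices.

## 2 Setup

### 2.1 Bandits With Covariate-Shift

There are $n\ge2$ rounds, $K\ge2$ arms, a measurable context space $\mathcal X$, and a known finite class $\mathcal F$ of at least two functions $\mathcal X\times[K]\to[0,1]$. At round $t$ the learner sees $X_t$, plays $a_t$ and observes $Y_t$. Write
$$\Delta_f(x,a)\doteq\max_b f(x,b)-f(x,a),\qquad L\doteq\log(n|\mathcal F|),\qquad \ell\doteq\log(Kn).$$
The letter $C$ denotes absolute constants, and all maps are taken to be measurable.

**Assumption 1 (Fixed rewards).** For some $f^*\in\mathcal F$ we have $Y_t=f^*(X_t,a_t)+\xi_t$, where $\xi_t$ is centered and 1-sub-Gaussian given $X_t$, $a_t$ and the past.

**Definition 1 (Phases and their regret).** A deterministic interval $I=\{s,\dots,s+m-1\}\subseteq[n]$ is a **$Q$-phase** if, for each $t\in I$, $X_t$ has law $Q$ given everything that precedes it, including the learner's randomness. Its regret is
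$$\mathbf R(I)\doteq\sum_{t\in I}\Delta_{f^*}(X_t,a_t).$$

Nothing is assumed about contexts outside $I$. They may shift any number of times or be chosen by an adaptive adversary. A single shift $P\to Q$ after $n_P$ rounds is the case $I=\{n_P+1,\dots,n\}$.

### 2.2 The Oracle Benchmark

**Definition 2 (Oracle regret).** For $\mathcal G\subseteq\mathcal F$, let
$$\mathfrak M_\sigma(\mathcal G,Q,m)\doteq\inf_{\mathcal B}\ \max_{f\in\mathcal G}\ \mathbb E_f\sum_{t=1}^m\Delta_f(X_t,a_t),$$
with $\max\emptyset=0$. Here contexts are i.i.d. from $Q$ and rewards are $\mathcal N(f(X_t,a_t),\sigma^2)$. The procedure $\mathcal B$ may depend on $\mathcal G,Q,m,\sigma$.

We summarize the past by the models that it has not refuted.

**Definition 3 (Surviving models).** Let $\mu_t$ be the distribution on $\mathcal F$ with
$$\mu_t(g)\propto\exp\Big(-\tfrac14\sum_{u<t}(Y_u-g(X_u,a_u))^2\Big).$$
Put
$$\delta_t(f)\doteq\sum_g\mu_t(g)\,(f-g)^2(X_t,a_t),\qquad \mathcal V_t\doteq\Big\{f\in\mathcal F:\sum_{u<t}\delta_u(f)\le9L\Big\}.$$

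The sets $\mathcal V_t$ decrease, and they all contain $f^*$ with probability at least $1-1/n$ (Lemma 1). Since $(f-g)^2\le2(f-h)^2+2(g-h)^2$,
$$\sum_{u<t}(f-g)^2(X_u,a_u)\le36L\qquad\text{for all }f,g\in\mathcal V_t.\tag{1}$$

## 3 Results Overview

Algorithm 1, given in Section 4, takes only $\mathcal F$ and $n$ as input.

**Theorem 1.** For every $f^*\in\mathcal F$, every $Q$, every $Q$-phase $I=\{s,\dots,s+m-1\}$ and every number $B\ge0$, Algorithm 1 satisfies

**(a)** $\quad\mathbb E\big[\mathbf R(I)\,\mathbf 1\{\mathfrak M_1(\mathcal V_s,Q,m)\le B\}\big]\le C\ell^5e^{2(\log m)^{2/3}}\,L\,(B+1)$;

**(b)** $\quad\mathbb E\big[\mathbf R(I)\,\mathbf 1\{\mathfrak M_\sigma(\mathcal V_s,Q,m)\le B\}\big]\le C\ell^7\big((1+L/\sigma^2)B+L\big)\quad$ for every $\sigma\ge\ell$.

In (a), taking $B=\mathfrak M_1(\mathcal F,Q,m)$ makes the indicator equal to one:
$$\mathbb E\,\mathbf R(I)\le C\ell^5\,m^{o(1)}\,L\,\big(\mathfrak M_1(\mathcal F,Q,m)+1\big).$$
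So any regret bound over $\mathcal F$ that some procedure attains under a stationary $Q$ carries over, up to this factor, to every $Q$-phase. When the past has made the problem easier, the theorem applies with a smaller $B$. Part (b) replaces $m^{o(1)}$ by logarithms when the oracle's rewards are slightly noisier than the learner's.

The factor $L$ does not degrade the usual worst-case rate.

**Corollary 1.** On every phase of length $m$, $\ \mathbb E\,\mathbf R(I)\le C\ell^4\sqrt{KLm}$.

**The Value of Past Experience.** We can also hand the oracle the past itself. Let $Z=((X_u,a_u))_{u<s}$. Define $\mathfrak M^Z_\sigma(Q,m)$ as $\mathfrak M_\sigma(\mathcal F,Q,m)$, except that the oracle treats $Z$ as a fixed design and first receives an independent $\mathcal N(f(X_u,a_u),\sigma^2)$ reward at each of its points.

**Corollary 2.** With $\sigma^2=36\ell^2L$, for every $Q$-phase and every $B\ge 0$,
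$$\mathbb E\big[\mathbf R(I)\,\mathbf 1\{\mathfrak M^Z_\sigma(Q,m)\le B\}\big]\le C\ell^7(B+L).$$

A bound explicit in $n_P$ needs a measure of shift. A **rule** $p$ is a Markov kernel from $\mathcal X$ to $[K]$. Its cost is $c_p^Q(f)\doteq\mathbb E\,\Delta_f(X,a)$, where $X\sim Q$ and $a\sim p(\cdot\mid X)$. In analogy with the moduli of transfer of Hanneke and Kpotufe (2024), let
$$\rho_Q(\mathcal G)\doteq\inf_p\max_{f\in\mathcal G}c^Q_p(f),\qquad \omega(\epsilon)\doteq\max\{\rho_Q(\mathcal G):f^*\in\mathcal G\subseteq\mathcal F,\ \rho_P(\mathcal G)\le\epsilon\}.$$
Knowledge that suffices to act $\epsilon$-optimally under $P$ thus suffices to act $\omega(\epsilon)$-optimally under $Q$.

**Corollary 3.** Consider the variant of Algorithm 1 that plans with deterministic strategies only. If $\{1,\dots,n_P\}$ is a $P$-phase and $I$ is a later $Q$-phase of length $m$, then
$$\mathbb E\,\mathbf R(I)\le C\ell^5\Big[m\cdot\min\Big\{\omega\Big(C\ell^3\sqrt{KL/n_P}\Big),\ \sqrt{KL/m}\Big\}+L\Big].$$

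If $\omega(\epsilon)=O(\epsilon^\theta)$, the past acts like $n_P^\theta$ rounds under $Q$, ignoring factors of $K$, $L$ and $\ell$. This parallels the effective experience identified by Suk and Kpotufe.

**The Price of Self-Tuning.** The factor $L$ in Theorem 1 is forced by the unknown shift.

**Theorem 2.** For all integers $R,J\ge2$ and $n=400R^2J^4$, there are a two-armed class $\mathcal F$ and a distribution $Q$ such that:

1. $L\le CJ\log n$.
2. $\mathfrak M_\sigma(\mathcal F,Q,m)\le C\sigma^2R\log n$ for all $m\le n$ and $\sigma\ge1$.
3. With $\mathcal N(0,1)$ noise, every procedure, even one that knows $Q$, has $\mathbb E\,\mathbf R(\{n_P+1,\dots,n\})\ge RJ/100$ for some $f^*\in\mathcal F$ and some single shift $P\to Q$ at a time $n_P\ge0$.

Here the regret is $\Omega\big((L/\sigma^2)\,\mathfrak M_\sigma/\log^2n\big)$. The factor $L/\sigma^2$ in (b) is therefore sharp up to logarithms, and the factor $L$ in (a) is sharp up to $n^{o(1)}$. No additive term in $L$ can replace it. With $R=J$, both $L$ and $\mathfrak M_1$ are $\tilde O(n^{1/6})$, while every procedure pays $\Omega(n^{1/3})$.

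**Remark 1 (Infinite classes).** Suppose the mean reward is only within $1/n$ of some $f^*\in\mathcal F$ in sup norm. The failure probability in Lemma 1 then grows by a factor $e^{1/2}$, the regret grows by at most 2, and nothing else changes. The upper bounds thus apply to any class through a $1/n$-net, with $L$ its log-size plus $\log n$.

**Remark 2 (Limitations).** For Lipschitz classes $L$ is polynomial in $n$, so we do not recover the rates of Suk and Kpotufe. By Theorem 2, a lossless result like theirs must use the structure of the class. Our benchmark is a worst case over $\mathcal V_s$, so it reflects an easy $f^*$ only when the other survivors are easy too. We do not know whether the factor $m^{o(1)}$ in (a) is needed.

## 4 Algorithms and Analysis Overview

### 4.1 Algorithm Overview

The procedure plans in a noiseless game. For a rule $p$, let $d^Q_p(f,g)\doteq\mathbb E(f-g)^2(X,a)$ with $X\sim Q$ and $a\sim p(\cdot\mid X)$. For a distribution $\mu$ on $\mathcal F$, let $d_p^Q(f,\mu)\doteq\sum_g\mu(g)d_p^Q(f,g)$.

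**Definition 4 (Planning game).** Fix $\mathcal G$, $Q$, a length $N$ and a threshold $\beta\ge1$. At each step $k\le N$, a player picks a rule $p_k$ and an opponent answers with a distribution $\nu_k$ on $\mathcal F$. Both may randomize, and the opponent sees all of the player's random draws so far.

The **charge** of $f$ at step $k$ is $\sum_{j<k}d^Q_{p_j}(f,\nu_j)$. The model $f$ is **alive** if its charge is at most $\beta$. A strategy **guarantees $r$** if, against every opponent,
$$\mathbb E\big[c^Q_{p_k}(f)\,\mathbf 1\{f\text{ is alive at step }k\}\big]\le r/k\qquad\text{for all }f\in\mathcal G,\ k\le N.$$
Let $G_\beta(\mathcal G,Q,N)$ be the infimum of the $r\ge0$ that can be guaranteed.

Clearly $G_\beta\le N$, and $G_\beta$ is nondecreasing in $\mathcal G$ and in $N$. From now on,
$$\Lambda\doteq C_0\ell^2L,\qquad\beta\doteq65\Lambda,$$
where $C_0\ge768$ is the absolute constant from Lemma 2.

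---

**Algorithm 1.** Draw $U$ uniformly from $\{1,\dots,2^{\lceil\log_2n\rceil}\}$ and set $\tau=1$.

At round $t=\tau$ a new **epoch** begins. Play any arm, discard the current plan, set the current rate to $\infty$, and set $W^\pm_{t+1}\equiv1$.

At each round $t>\tau$:

1. **Plan.** For each $N\in\{1,2,4,\dots\}$ with $N\le t-\tau$ that divides $t+U$, form a candidate plan of **scale** $N$. It consists of the empirical law $\hat Q$ of $X_{t-N},\dots,X_{t-1}$ and a strategy for the game $(\mathcal V_t,\hat Q,N)$ with threshold $2\Lambda$ that guarantees
$$r=G_{2\Lambda}(\mathcal V_t,\hat Q,N)+\Lambda.$$
Its **rate** is $r/N$. Adopt the candidate of smallest rate if this rate is at most half the current one.

2. **Simulate.** Let $N,\hat Q$ be those of the current plan. If $N$ divides $t+U$, begin a new **run** of its strategy. Let the run produce its next rule $p_t$ with fresh randomness, and answer with $\mu_t$. Set the targets
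$$\bar c_t(f)=32\,c^{\hat Q}_{p_t}(f)+\frac\Lambda N,\qquad \underline\delta_t(f)=\frac1{32}\Big(d^{\hat Q}_{p_t}(f,\mu_t)-\frac\Lambda N\Big).$$

3. **Act.** Observe $X_t$. Play the arm $a_t$ that minimizes $\Phi_{t+1}\doteq\sum_{f\in\mathcal F}\big(W^+_{t+1}(f)+W^-_{t+1}(f)\big)$, where
$$W^+_{t+1}(f)=1+W^+_t(f)\,\big(1+\Delta_f(X_t,a_t)\big)\,e^{-\bar c_t(f)},$$
$$W^-_{t+1}(f)=1+W^-_t(f)\,\big(1-\delta_t(f)/2\big)\,e^{\underline\delta_t(f)/2}.$$

4. **Check.** If $\Phi_{t+1}>e^{3L}$, raise an **alarm** and set $\tau=t+1$.

The objects $\mu_t$ and $\mathcal V_t$ use all past rounds and are never reset.

---

The rule $p_t$ is meaningful only on the sample behind $\hat Q$, so it is never played. It sets a regret target and an information target for each model, and Step 3 pursues these on the real contexts.

Step 3 is a multiplicative-weights method for stochastic packing and covering, as in Devanur et al. (2019). The added 1 comes from the Shiryaev–Roberts statistic (Roberts, 1966). It lets the weights monitor all intervals at once.

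### 4.2 Outline for the Proof of Theorem 1

The theorem follows from two comparisons, both proved in Appendix A.

**Proposition 1 (The learner matches the game).** For every $Q$-phase and every $B\ge0$,
$$\mathbb E\big[\mathbf R(I)\,\mathbf 1\{G_\beta(\mathcal V_s,Q,m)\le B\}\big]\le C\ell^3(B+\Lambda).$$

**Proposition 2 (The game matches the oracle).** For $q\ge2$ and $\sigma>0$, let $\kappa=e^{q^2/(2\sigma^2)}-1$. Then
$$G_\beta(\mathcal G,Q,m)\le24\lceil\kappa\beta\rceil\,m^{1/q}\big(\mathfrak M_\sigma(\mathcal G,Q,m)+1\big).$$

**• A sample can stand in for $Q$.** The game sees a rule only through its costs and pairwise distances. Any such vector available under $Q$ is available under $\hat Q$, and conversely, up to a constant factor and an error $\Lambda/N$ (Lemma 2). The usual error $N^{-1/2}$ would lose every rate below $\sqrt m$.

**• Stale plans are safe.** Until an alarm, the targets are met on every interval, whatever the contexts (Lemma 3). An epoch that begins inside a phase is unlikely to raise an alarm there (Lemma 4). With high probability, a phase therefore meets at most two epochs.

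**• Exploration rarely lands on a short phase.** A long run may spend much of its regret in a few rounds. The shift $U$ makes the age of a run of any given scale uniform. This turns the guarantee $r/k$ into the rate $r/N$, up to a logarithm. We ask for a guarantee at each step because the contexts can influence when a run explores.

**• The player can imitate the oracle.** It feeds the oracle's procedure artificial rewards centered at the opponent's answers. While $f$ is alive, these are hard to distinguish from rewards generated by $f$.

## References

- A. Agarwal, M. Dudík, S. Kale, J. Langford, R. Schapire. Contextual bandit learning with predictable rewards. AISTATS, 2012.
- C. Cai, T. T. Cai, H. Li. Transfer learning for contextual multi-armed bandits. *Annals of Statistics*, 2024.
- Y. Chen, C.-W. Lee, H. Luo, C.-Y. Wei. A new algorithm for non-stationary contextual bandits: efficient, optimal, and parameter-free. COLT, 2019.
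- A. Daniely, A. Gonen, S. Shalev-Shwartz. Strongly adaptive online learning. ICML, 2015.
- N. Devanur, K. Jain, B. Sivan, C. Wilkens. Near optimal online algorithms and fast approximation algorithms for resource allocation problems. *Journal of the ACM*, 2019.
- M. Dudík, D. Hsu, S. Kale, N. Karampatziakis, J. Langford, L. Reyzin, T. Zhang. Efficient optimal learning for contextual bandits. UAI, 2011.
- D. Foster, N. Golowich, Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. COLT, 2023.
- D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. Preprint, 2021.
- D. Foster, A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.
- S. Hanneke, S. Kpotufe. A more unified theory of transfer learning. Preprint, 2024.
- S. Kpotufe, G. Martinet. Marginal singularity, and the benefits of labels in covariate-shift. COLT, 2018.
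- H. Luo, C.-Y. Wei, A. Agarwal, J. Langford. Efficient contextual bandits in non-stationary worlds. COLT, 2018.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- H. Qin, C. Zhang. Taming the monster every context: complexity measure and unified framework for offline-oracle efficient contextual bandits. arXiv:2602.09456, 2026.
- S. W. Roberts. A comparison of some control chart procedures. *Technometrics*, 1966.
- D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
- J. Suk, S. Kpotufe. Self-tuning bandits over unknown covariate-shifts. ALT, 2021. arXiv:2007.08584.
- C.-Y. Wei, H. Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. COLT, 2021.
- T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*, 2022.

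## Appendix A. Proof of Theorem 1

### The true model survives

The first lemma is a standard property of tempered exponential weights; see, e.g., Zhang (2022).

**Lemma 1.** With probability at least $1-1/n$, $f^*\in\mathcal V_t$ for all $t\le n$.

*Proof.* Let
$$S_t=\sum_g\exp\Big(-\tfrac14\sum_{u<t}\big[(Y_u-g(X_u,a_u))^2-\xi_u^2\big]\Big).$$
Then $S_1=|\mathcal F|$, and $S_t\ge1$ because of the term $g=f^*$.

With $z=(g-f^*)(X_t,a_t)$, round $t$ multiplies the term of $g$ by $e^{-z^2/4+z\xi_t/2}$. This factor has conditional mean at most $e^{-z^2/8}\le1-z^2/9$. Hence $S_t\exp\big(\sum_{u<t}\delta_u(f^*)/9\big)$ is a supermartingale. By Ville's inequality, it stays below $n|\mathcal F|$ with probability at least $1-1/n$. ∎

### Exchanging $Q$ and its empirical law

**Lemma 2.** The following holds if $C_0$ is large enough. Let $\hat Q$ be the empirical law of $N\le n$ i.i.d. draws from $Q$, with $N$ a power of two. With probability at least $1-n^{-3}$, for both orderings $(Q_1,Q_2)$ of $Q$ and $\hat Q$ and for every rule $p$, there is a rule $p'$ such that, for all $f,g\in\mathcal F$,
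$$c^{Q_2}_{p'}(f)\le32\,c^{Q_1}_p(f)+\Lambda/N,\qquad d^{Q_1}_p(f,g)\le32\,d^{Q_2}_{p'}(f,g)+\Lambda/N.$$

*Proof.* We use the following Chernoff bounds. If $\bar Z$ is the average of $S$ i.i.d. variables in $[0,1]$ with mean $z$, then
$$\mathbb P(\bar Z>2z+\gamma)\le e^{-S\gamma},\qquad\mathbb P(\bar Z<z/2-\gamma)\le e^{-S\gamma}.\tag{2}$$

Let $w$ be a probability vector on the $D=|\mathcal F|+|\mathcal F|^2\le e^{2L}$ indices $f$ and $(f,g)$. Put
$$c_w=\sum_fw_f\Delta_f,\qquad d_w=\sum_{f,g}w_{f,g}(f-g)^2,\qquad\phi^w_\theta(x)=\min_a\big[\theta\,c_w(x,a)-d_w(x,a)/\theta\big].$$
Below, $\lambda$ ranges over $\{1,\frac12,\dots,\frac1N\}$, and $S_\lambda=\lceil20\ell/\lambda\rceil$.

*Step 1: finitely many sets.* At most $D^{S_\lambda}$ probability vectors $v$ have entries that are multiples of $1/S_\lambda$. For each of them consider the sets $\{\phi^v_1>3\lambda/4\}$ and $\{\phi_1^v<-3\lambda/4\}$. Let
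$$\gamma_\lambda=\frac{S_\lambda\log D+\log(4n^4)}N\le \frac{C\ell L}{\lambda N}.$$
By (2) and a union bound, with probability at least $1-n^{-3}$ every such set $A$, for every $\lambda$, satisfies $Q_2(A)\le2Q_1(A)+2\gamma_\lambda$ in both orderings. Fix a sample with this property.

*Step 2: sparsifying at each level.* We use Maurey's sampling argument (Pisier, 1981). Fix $w$ and $\lambda$, and let $v$ be the empirical law of $S_\lambda$ draws from $w$. For each $x$, (2) shows that
$$c_w/2-\lambda/8\le c_v\le2c_w+\lambda/8,\qquad d_w/2-\lambda/8\le d_v\le2d_w+\lambda/8$$
hold at all arms, except with probability at most $4Ke^{-5\ell/2}\le1/(2n)$. Hence some $v$ satisfies
$$\phi^w_{1/2}-\lambda/4\le\phi_1^v\le\phi_2^w+\lambda/4$$
outside a set of $(Q+\hat Q)$-measure at most $1/N$. We drop the superscript $w$. Passing through the two sets of Step 1 gives
$$Q_2(\phi_{1/2}>\lambda)\le2Q_1(\phi_2>\lambda/2)+2\gamma_\lambda+3/N,$$
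$$Q_1(\phi_2<-\lambda)\le2Q_2(\phi_{1/2}<-\lambda/2)+2\gamma_\lambda+3/N.$$

*Step 3: summing over levels.* For $z\in[0,2]$,
$$z\le1/N+\sum_\lambda\lambda\mathbf 1\{z>\lambda\},\qquad \sum_\lambda\lambda\mathbf 1\{z>\lambda/2\}\le4z.$$
Write $Q_i\phi$ for an expectation and $\phi^\pm$ for positive and negative parts. With $\eta=C\ell^2L/N$, Step 2 yields
$$Q_2\phi^+_{1/2}\le8Q_1\phi_2^++\eta,\qquad Q_1\phi_2^-\le8Q_2\phi_{1/2}^-+\eta.$$
Since $c_w,d_w\ge0$, we have $\phi_{1/8}\le\min(\phi_{1/2}/4,\,4\phi_{1/2})$ and $\phi_4\ge\max(2\phi_2,\,\phi_2/2)$. So, for every $w$,
$$Q_2\phi_{1/8}\le\tfrac14Q_2\phi^+_{1/2}-4Q_2\phi^-_{1/2}\le2Q_1\phi_2^+-\tfrac12Q_1\phi_2^-+\eta\le Q_1\phi_4+\eta.$$

*Step 4: duality.* Fix $p$. As $p'$ ranges over rules, the vectors
$$u(p')=\big(\tfrac18c^{Q_2}_{p'}-4c_p^{Q_1},\ \ \tfrac14d_p^{Q_1}-8d^{Q_2}_{p'}\big)$$
form a bounded convex subset of $\mathbb R^D$. For every $w$,
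$$\min_{p'}\langle w,u(p')\rangle\le Q_2\phi^w_{1/8}-Q_1\phi^w_4\le\eta.$$
By the minimax theorem, some $p'$ has all coordinates of $u(p')$ at most $2\eta$. This proves the claim once $\Lambda/N\ge16\eta$. ∎

Call a sample **good** if it satisfies the conclusion of Lemma 2. For a good sample and every $\mathcal G$,
$$G_{2\Lambda}(\mathcal G,\hat Q,N)\le32\,G_\beta(\mathcal G,Q,N)+\Lambda.\tag{3}$$
To see this, take a strategy that guarantees $r$ under $Q$ and replace each of its rules $p$ by $p'$. A model with charge at most $2\Lambda$ under $\hat Q$ has charge at most $64\Lambda+\Lambda=\beta$ under $Q$. The new expected cost at step $k$ is therefore at most $32r/k+\Lambda/N\le(32r+\Lambda)/k$.

### What holds for arbitrary contexts

Set $\bar c_t\equiv0$ at the first round of each epoch.

**Lemma 3.** The following hold on every path.

(i) Each $f\in\mathcal V_t$ is alive at round $t$ in the current run.

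(ii) For every interval $I'$ within one epoch and every $f$,
$$\sum_{t\in I'}\Delta_f(X_t,a_t)\le2\sum_{t\in I'}\bar c_t(f)+6L+2.$$

*Proof.* All weights are at least 1. For $z\in[0,1]$ we have $1-z/2\ge e^{-z}$ and $1+z\ge e^{z/2}$.

(i) Suppose the run began at $u<t$, since otherwise the charge is zero. No alarm was raised at round $t-1$, so
$$3L\ge\log W^-_t(f)\ge\sum_{v=u}^{t-1}\big(\underline\delta_v(f)/2-\delta_v(f)\big).$$
For $f\in\mathcal V_t$ this gives $\sum_v\underline\delta_v(f)\le24L$. The charge of $f$ is then
$$\sum_v\big(32\,\underline\delta_v(f)+\Lambda/N\big)\le768L+\Lambda\le2\Lambda.$$

(ii) Remove the first and last rounds of $I'$, at a cost of at most 2. If rounds $u,\dots,v$ remain, they all have a plan and raise no alarm. Hence
$$3L\ge\log W^+_{v+1}(f)\ge\sum_{t=u}^v\big(\Delta_f(X_t,a_t)/2-\bar c_t(f)\big).\qquad∎$$

Suppose that a run of scale $N$ and guarantee $r$ begins at round $u$. Let $\mathcal H_u$ be the history up to that moment, including $U$ but not the run's own draws. Given $\mathcal H_u$, the environment and the rest of the algorithm together form an opponent in the sense of Definition 4. If the run is cut short, continue the game with arbitrary answers.

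A model that survives at a later round also belonged to the set for which the plan was made. Lemma 3(i) and $\Lambda\le r$ therefore give, for $k\le N$ and $t=u+k-1$,
$$\mathbb E\big[\bar c_t(f^*)\,\mathbf 1\{\text{the run is active at }t,\ f^*\in\mathcal V_t\}\mid\mathcal H_u\big]\le\frac{32r}k+\frac\Lambda N\le\frac{33r}k.\tag{4}$$

### False alarms

Fix a $Q$-phase $I$. A **window** is a subinterval of $I$ whose length is a power of two. There are at most $n^2$ windows, so with probability at least $1-1/n$ they all hold good samples. Let $\tau_1$ be the first round of $I$ at which an epoch begins, with $\tau_1=\infty$ if there is none.

**Lemma 4.** The probability that all windows are good and an alarm is raised at some $t\in I$ with $t\ge\tau_1$ is at most $1/n$.

*Proof.* Take $t\in I$ with $t>\tau_1$. Suppose that there has been no alarm since $\tau_1$ and that all windows ending before $t$ are good. This is determined before $X_t$ is drawn.

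The current plan was built from one of those windows. So some rule $p'$ satisfies
$$c^Q_{p'}(f)\le\bar c_t(f),\qquad d^Q_{p'}(f,\mu_t)\ge\underline\delta_t(f)\qquad\text{for all }f.\tag{5}$$
The arm $a_t$ minimizes $\Phi_{t+1}$, so it does no worse than an arm drawn from $p'(\cdot\mid X_t)$. Since $(1+z)e^{-z}\le1$ for all real $z$, (5) shows that the conditional mean of $\Phi_{t+1}$ is at most $\Phi_t+2|\mathcal F|$.

Start from $\Phi_{\tau_1+1}=2|\mathcal F|$, and stop at the first alarm, the first bad window or the end of $I$. The stopped value has mean at most $2|\mathcal F|n$. By Markov's inequality, it exceeds $e^{3L}=(n|\mathcal F|)^3$ with probability at most $1/n$. ∎

### Proof of Proposition 1

Let $\mathcal E$ be the event that all of the following hold:

- $G_\beta(\mathcal V_s,Q,m)\le B$;
- $f^*$ survives throughout;
- all windows are good;
- no alarm is raised in $I$ from $\tau_1$ on.

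The last three conditions fail with total probability at most $3/n$, which contributes at most 3 to the expected regret. On $\mathcal E$ the phase meets at most two epochs, so Lemma 3(ii) gives
$$\mathbf R(I)\le2\sum_{t\in I}\bar c_t(f^*)+12L+4.\tag{6}$$

**Bounding the rate.** Let $B'=32B+2\Lambda$. On $\mathcal E$, (3) and monotonicity show that every candidate built from a window has $r\le B'$.

Let $\epsilon_t$ be the rate in force at round $t\in I$. Put $t_0=s$ if $t<\tau_1$, and $t_0=\tau_1$ otherwise. We claim that on $\mathcal E$, whenever there is a plan,
$$\epsilon_t\le\frac{8B'}{t-t_0+1}.\tag{7}$$
For $t=t_0$, every rate is at most $1+\Lambda\le B'$. Otherwise, let $N$ be the largest power of two with $2N\le t-t_0+1$. Some $t'\in[t_0+N,\,t_0+2N-1]$ has $t'+U$ divisible by $N$. Its candidate of scale $N$ is built from a window, so $\epsilon_{t'}\le2B'/N$. Rates do not increase within an epoch, and $4N>t-t_0+1$. This proves (7).

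**Rounds before $\tau_1$.** Fix $t\in I$. For each power of two $N\le n$, let $k_N=1+((t+U)\bmod N)$. A run of scale $N$ that is active at $t$ began at round $t-k_N+1$, which is deterministic given $U$. Whether its rate is at most $8B'/(t-s+1)$ is known when it begins. By (4) and (7),
$$\mathbb E\big[\bar c_t(f^*)\,\mathbf 1_{\mathcal E}\,\mathbf 1\{t<\tau_1\}\mid U\big]\le\sum_N33\cdot\frac{8B'}{t-s+1}\cdot\frac N{k_N}.$$
Each $k_N$ is uniform on $[N]$, so $\mathbb E[N/k_N]\le1+\log n$. Summing over $N$ and $t$ gives at most $C\ell^3B'$.

**Rounds from $\tau_1$ on.** Consider the runs that begin in $I$ after $\tau_1$. We first bound the sum of their guarantees on $\mathcal E$.

The guarantee of a run completed within $I$ equals the sum of $\epsilon_t$ over its rounds. By (7), these runs contribute at most $8B'(1+\log n)$.

Each plan has at most one other run, and that run has guarantee at most $B'$. An epoch has at most $2+\log_2n$ plans, because rates lie in $[\Lambda/n,2\Lambda]$ and at least halve at each adoption. The total is therefore at most a deterministic number $\Sigma=C\ell B'$.

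Call such a run *counted* if the sum of guarantees up to and including its own is at most $\Sigma$. This is known when the run begins. By (4), the expected sum of $\bar c_t(f^*)\mathbf 1\{f^*\in\mathcal V_t\}$ over the rounds of counted runs is at most $33(1+\log n)\Sigma$. On $\mathcal E$, all these runs are counted.

Inserting the two contributions into (6) proves the proposition. ∎

### Proof of Proposition 2

Let $M=\mathfrak M_\sigma(\mathcal G,Q,m)+1$, and let $\mathcal B$ have expected regret at most $M$ under every $f\in\mathcal G$. We view a procedure as choosing a rule before it sees each context.

**Spreading the regret.** We build a procedure $\mathcal B'$ whose expected regret at each round $i\le m$ is at most $12M/i$. It works in stages of length $2h$, for $h=1,2,4,\dots$

In a stage, it waits for a number of rounds drawn uniformly from $\{0,\dots,h-1\}$, and then runs a fresh copy of $\mathcal B$ for $h$ rounds. At every other round of the stage, it plays a rule drawn uniformly from the $h/2$ rules used by the previous copy, or any rule if $h=1$.

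Consider a round $i\le m$ in stage $h$, so that $h\le i<4h$. For each $j\le h$, this round is the copy's $j$-th round with probability at most $1/h$. The copy thus contributes at most $M/h$, and the replayed rule at most $2M/h$. The total is $3M/h\le12M/i$.

**The strategy.** Split the game into blocks of $b=\lceil\kappa\beta\rceil$ steps. Throughout block $i$, play the rule $p_i$ that $\mathcal B'$ chooses for its round $i$. When the block ends, form
$$g_i=\frac1b\sum_{k\in\text{block }i}\ \sum_g\nu_k(g)\,g.$$
Then draw $x_i\sim Q$, $a_i\sim p_i(\cdot\mid x_i)$ and $y_i\sim\mathcal N(g_i(x_i,a_i),\sigma^2)$, and give $(x_i,a_i,y_i)$ to $\mathcal B'$.

**Change of measure.** Fix $f\in\mathcal G$ and an opponent, and let $\mathbb P$ be the law of the play. Obtain $\mathbb P_f$ by changing only the conditional law of each $y_i$, to $\mathcal N(f(x_i,a_i),\sigma^2)$. Under $\mathbb P_f$, the procedure $\mathcal B'$ faces the bandit $(f,Q)$. Hence $\mathbb E_f\,c^Q_{p_i}(f)\le12M/i$.

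Let $Z_i$ be the likelihood ratio $d\mathbb P/d\mathbb P_f$ of the play up to the choice of $p_i$. It is a product of $i-1$ Gaussian factors. With $z=(g_j-f)(x_j,a_j)\in[-1,1]$, the $j$-th factor has conditional $q$-th moment under $\mathbb P_f$ equal to
$$e^{q(q-1)z^2/(2\sigma^2)}\le1+\kappa z^2.$$
Put $D_j=d^Q_{p_j}(f,g_j)$, the conditional mean of $z^2$ before $x_j$ is drawn. Then $Z_i^q\exp(-\kappa\sum_{j<i}D_j)$ is a $\mathbb P_f$-supermartingale. So the event $A_i=\{\sum_{j<i}D_j\le1/\kappa\}$ satisfies $\mathbb E_f[Z_i^q\mathbf 1_{A_i}]\le e$.

By Jensen's inequality, block $j$ adds at least $bD_j$ to the charge of $f$. Thus $A_i$ holds whenever $f$ is alive at a step $k$ of block $i$. Hölder's inequality and $c^Q_{p_i}(f)\le1$ give
$$\mathbb E\big[c^Q_{p_i}(f)\mathbf 1_{A_i}\big]=\mathbb E_f\big[Z_i\,c^Q_{p_i}(f)\mathbf 1_{A_i}\big]\le e^{1/q}\Big(\frac{12M}i\Big)^{1-1/q}\le\frac{24\,m^{1/q}M}i.$$
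Since $k\le bi$, the strategy guarantees $24\,b\,m^{1/q}M$. ∎

### Conclusion

For (a), take $\sigma=1$ and $q=2+(\log m)^{1/3}$. Then
$$\lceil\kappa\beta\rceil\le\beta e^{q^2/2}\le\beta e^{4+(\log m)^{2/3}},\qquad m^{1/q}\le e^{(\log m)^{2/3}}.$$

For (b), take $q=2\ell$. Then $m^{1/q}\le e^{1/2}$. Since $\sigma\ge\ell$, we also have $\kappa\le8\ell^2/\sigma^2$, and so $\lceil\kappa\beta\rceil\le C\ell^4(1+L/\sigma^2)$.

In both cases, Proposition 2 with $\mathcal G=\mathcal V_s$ gives a deterministic bound on $G_\beta(\mathcal V_s,Q,m)$ on the event in Theorem 1. Proposition 1 completes the proof. ∎

## Appendix B. Proofs of the Corollaries

The next lemma is policy elimination (Dudík et al., 2011; Agarwal et al., 2012), played inside the game.

**Lemma 5.** For all $\mathcal G,Q,N$, a deterministic strategy guarantees $8\sqrt{K\beta N}$.

*Proof.* Let $\pi_f(x)$ be an optimal arm for $f$ at $x$. For any nonempty set of models, some mixture $p$ of their policies satisfies
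$$\mathbb E_Q\big[1/p(\pi_f(X)\mid X)\big]\le K\quad\text{for each }f\text{ in the set}.$$
Indeed, maximize $\sum_a\mathbb E_Q\log(p(a\mid X)+\eta)$ over mixtures. The first-order condition gives $\mathbb E_Q[1/(p(\pi_f(X)\mid X)+\eta)]\le K$. Let $\eta\to0$ along a subsequence on which the mixtures converge, and apply Fatou's lemma.

Let $\mathcal G_i$ be the models of $\mathcal G$ alive at step $2^i$. At steps $2^i,\dots,2^{i+1}-1$, play such a mixture $p_i$ for $\mathcal G_i$, or any rule if $\mathcal G_i$ is empty.

For $f,g\in\mathcal G_{i+1}$ we have $2^id^Q_{p_i}(f,g)\le4\beta$, as in (1). Moreover,
$$\Delta_f(x,\pi_g(x))\le|f-g|(x,\pi_f(x))+|f-g|(x,\pi_g(x)).$$
By Cauchy–Schwarz, each term on the right has mean at most $(Kd^Q_{p_i}(f,g))^{1/2}$. A model alive at a step $k\in[2^{i+1},2^{i+2})$ therefore has cost at most
$$4\sqrt{K\beta/2^i}\le8\sqrt{K\beta/k}\le8\sqrt{K\beta N}/k.$$
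At $k=1$ the cost is at most 1. ∎

**Proof of Corollary 1.** Apply Proposition 1 with $B=8\sqrt{K\beta m}$. If $\Lambda\le m$, the additive term satisfies $\Lambda\le\sqrt{\Lambda m}$. Otherwise $\mathbf R(I)\le m\le\sqrt{\Lambda m}$. ∎

**Proof of Corollary 2.** Fix the past, and let $M=\mathfrak M^Z_\sigma(Q,m)+1$. By Theorem 1(b), it suffices to show that $\mathfrak M_\sigma(\mathcal V_s,Q,m)\le5M$.

We may assume that $\mathcal V_s$ contains some $g$. Take an oracle procedure for $Z$ with regret at most $M$, and supply it with artificial rewards on $Z$ generated from $g$.

For $f\in\mathcal V_s$, let $\psi\in[0,1]$ be its expected average regret under $f$, given the rewards on $Z$. When those rewards come from $f$, we have $\mathbb E_f\psi\le M/m$. With $q=2\ell$, Hölder's inequality and (1) give
$$\mathbb E_g\psi\le e^{18qL/\sigma^2}(M/m)^{1-1/q}\le e^{3/2}M/m\le5M/m.\qquad∎$$

**Proof of Corollary 3.** Restrict Definition 4 to strategies whose rules are functions of the opponent's past answers. The replacement $p\mapsto p'$ behind (3) preserves this restriction. So Proposition 1 and Lemma 5 remain valid, and they give the second term of the minimum.

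A deterministic guarantee holds along every sequence of answers. By Lemma 3(i), at step $k$ of any run we thus have $\bar c_t(f)\le33r/k$ for all $f\in\mathcal V_t$.

Apply the proof of Proposition 1 to the $P$-phase, where $\tau_1=1$, with $B=8\sqrt{K\beta n_P}$. Its event $\mathcal E$ has probability at least $1-3/n$. On that event, all $f\in\mathcal V_s$ satisfy
$$\sum_{t\le n_P}\bar c_t(f)\le33(1+\log n)\Sigma\le C\ell^2(B+\Lambda).$$
By (5), each $\bar c_t$ with $2\le t\le n_P$ dominates the cost under $P$ of some rule. Average these rules together with an arbitrary one for $t=1$. This gives
$$\rho_P(\mathcal V_s)\le\min\{1,\ C\ell^2(B+\Lambda)/n_P\}\le C\ell^3\sqrt{KL/n_P}\doteq\epsilon_P.$$
Since $f^*\in\mathcal V_s$, we get $\rho_Q(\mathcal V_s)\le\omega(\epsilon_P)$. Strategies that repeat a single rule then show $G_\beta(\mathcal V_s,Q,m)\le m\,\omega(\epsilon_P)$.

Now apply Proposition 1 to $I$. The complement of $\mathcal E$ contributes at most 3. ∎

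## Appendix C. Lower Bound

We prove Theorem 2. In the construction, the oracle settles a safety question by probing each of $R$ rare cells a few times. An undetectable shift can make the first $J$ or so visits to a cell uninformative, so a learner must keep probing.

**Construction.** Let $T=400R^2J^3$, so that $n=JT$, and let $D=20J$. Let $\mathbb F$ be a finite field with $20D^2\le|\mathbb F|\le40D^2$.

The context space is $\{\star\}\cup([R]\times\mathbb F^2)$, and **cell** $j$ is $\{j\}\times\mathbb F^2$. The law $Q$ spreads mass $1/T$ uniformly on each cell and puts the rest on $\star$. A **probe** is a pull of arm 2 in a cell.

The class consists of a model $f_0$ and one model $f_{j,h}$ for each $j\in[R]$ and each polynomial $h$ over $\mathbb F$ of degree less than $D$. Their means are:

| | arm 1, all models | arm 2, $f_0$ | arm 2, $f_{j,h}$ |
|---|---|---|---|
| at $\star$ | $1/2$ | $1/2+R/T$ | $1/2-RJ/T$ |
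| at $(i,u,v)$ | $1$ | $0$ | $\frac12\mathbf 1\{i=j,\ v\ne h(u)\}$ |

Since $|\mathcal F|=1+R|\mathbb F|^D$, claim 1 holds.

**The oracle.** For the first $\lceil C\sigma^2T\log n\rceil$ rounds, or until the horizon ends, the oracle probes at every cell visit and plays arm 1 at $\star$. This costs at most $2R/T$ per round in expectation.

Afterwards it plays arm 1 in the cells. At $\star$ it plays arm 1 if some cell had average probe reward at least $1/8$, and arm 2 otherwise.

Under $f_0$, probes have mean 0 in every cell. Under $f_{j,h}$, they have mean at least $1/4$ in cell $j$. For $C$ large, Chernoff bounds on the visit counts and on the averages show that the decision is wrong with probability at most $1/n$. This proves claim 2.

**A neglected cell.** Fix a procedure. If its regret under $f_0$ with $n_P=0$ exceeds $RJ/100$, we are done. Otherwise, split the rounds into $J$ blocks of length $T$. Some block $b$ has expected regret at most $R/100$.

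Each probe costs 1, so some cell $j$ is probed in block $b$ with probability at most $0.01$.

Arm 1 at $\star$ costs $R/T$, so it is played at most $T/100$ times in the block in expectation. The block also has $R\le T/100$ cell visits in expectation. By Markov's inequality, arm 2 is played at $\star$ at least $T/2$ times with probability at least $0.96$. Thus the event
$$E=\{\text{in block }b,\text{ cell }j\text{ is not probed and arm 2 is played at }\star\text{ at least }T/2\text{ times}\}$$
has probability at least $0.95$. We now change the environment in three steps.

*The rewards at $\star$.* Let $f'$ agree with $f_0$ on the cells and with the models $f_{j,h}$ at $\star$. The Kullback–Leibler divergence between the transcripts under $f_0$ and $f'$ is at most $n(2RJ/T)^2/2=1/200$. By Pinsker's inequality, $E$ has probability at least $0.9$ under $f'$.

*The past contexts.* Let $n_P=(b-1)T$. Let $P_h$ equal $Q$, except that the mass of cell $j$ is uniform on the graph $\{(j,u,h(u)):u\in\mathbb F\}$.

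Draw $h$ uniformly. Its values at any $D$ distinct points are independent and uniform. The context sequence under the shift $P_h\to Q$ can therefore be coupled to equal an i.i.d. sequence from $Q$, unless one of two things happens before the shift:

- cell $j$ is visited more than $D$ times;
- two of its first $D$ visits share the coordinate $u$.

These have total probability at most $J/D+D^2/(2|\mathbb F|)\le0.1$. The model $f'$ does not depend on $h$. Hence, for some fixed $h$, the event $E$ has probability at least $0.8$ under $f'$ and the shift $P_h\to Q$.

*The rewards in cell $j$.* The models $f'$ and $f_{j,h}$ differ only at probes of cell $j$ off the graph of $h$. No such probe can occur before the shift, and on $E$ none occurs in block $b$. The two laws of the first $bT$ rounds thus agree on $E$, so $E$ has probability at least $0.8$ under $f_{j,h}$ as well.

On $E$, the regret under $f_{j,h}$ in block $b$ is at least $(T/2)(RJ/T)=RJ/2$. The expected regret after the shift is therefore at least $0.4\,RJ$, which proves claim 3. ∎
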